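# The Asymptotically Optimal Wait Time of a Large Taxi Fleet on Grid-Like Maps, and a Two-Phase Planner that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short the average passenger wait can be when $m$ taxis serve Poisson requests with a known, fixed distribution. We consider fleets that grow in proportion to the workload while remaining sparse on the map, and prove two results. 1) On street networks with two-dimensional growth, bounded one-way detours and no demand hot spots, partitioning the map is asymptotically free. For $m$ at or above the stability threshold, there is a stable two-phase policy, with $\Theta(\log^2 m)$ taxis per sector on average, that uses $(1+o(1))m$ taxis and comes within a factor $1+o(1)$ of the best $m$-taxi policy. 2) On grid-like maps with a bounded pickup density, we determine the optimal wait, including its constant, at every fixed load below capacity. It is given by a convex program that couples facility location with optimal transport, and a two-phase policy attains it with no extra taxis. In an explicit example, the limiting constant stays bounded as the load approaches capacity. On these maps, with unbalanced demand, instantaneous assignment with reassignment is suboptimal by a factor $\Omega(\sqrt m)$ if unmatched taxis stand still.

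## I. Introduction

An operator of autonomous taxis needs to know what service a given fleet can deliver, and how to deliver it without planning jointly for every vehicle. Garces, Bhattacharya, Bertsekas and Gil [1] approach the second question by cutting the map into sectors. A high-level planner moves taxis between sectors, and each sector runs multiagent rollout on top of instantaneous assignment with reassignment (IA-RA). Their theory concerns the fleet size that makes IA-RA stable, and their evidence that partitioning costs little is numerical. This leaves open what the optimal wait is, and whether any two-phase planner can approach it.

The stability threshold is known to be the loaded driving time plus a Wasserstein rebalancing term [2], [3]. Less is known about waiting. Classical dynamic vehicle routing treats a fixed fleet in light or heavy traffic [4], [5]. Inverse square root laws for response distance go back at least to [6], and they underlie the reduced queueing model of [7]. Kanoria [8] finds the optimal matching distance in the plane up to constant factors, for uniform supply and demand. Fluid-based empty-car routing is asymptotically optimal when there are finitely many regions and unserved passengers leave [9]. Recent work treats static taxi placement [10] and rebalancing distance [11] separately. To our knowledge, the optimal wait of a large fleet at intermediate load has not been determined.

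We first show that two-phase planning loses nothing to leading order on a broad class of two-dimensional maps, if it is allowed $o(m)$ extra taxis (Theorem 1). The reason is that any policy can be replaced by a deterministic *timetable* for the empty taxis, combined with local dispatch and a correction based on sector counts.

We then solve the timetable problem on grid-like maps (Theorem 2). Take an $N\times N$ grid with $\lambda$ requests per step, where $1\ll\lambda N\ll N^2$. Let the pickups have a bounded density $f$ and the drop-offs have law $g$. Suppose the fleet has $a\lambda N$ taxis beyond those needed to carry passengers, with $a$ above the Wasserstein distance between $f$ and $g$. Then the optimal wait is asymptotic to

$$
\frac{\sqrt2}{3}\sqrt{\frac N\lambda}\;\inf\left\{\int\frac{f}{\sqrt\sigma}\;:\;\int\sigma\le a,\quad \|J\|_1\le\sigma,\quad \operatorname{div}J=g-f\right\}.
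$$

Here $\sigma$ is the density of empty taxis and $J$ is their flux. The objective comes from Zador's quantization theorem [12], [13], and the flux constraint from Beckmann's transport model [14]. The two are linked only by $\|J\|_1\le\sigma$, so a rebalancing taxi provides as much coverage as a parked one. Existing heuristics already let rebalancing vehicles accept passengers [15]. The formula says exactly what this is worth.

## II. Problem formulation

We use the model of [1], with Poisson arrivals and a long-run average cost.

### A. Environment

The map is a finite, strongly connected directed graph $G=(V,E)$ with unit travel times, distance $d$ and diameter $D$. Let $\beta$ be an integer such that $d(v',v)\le\beta\,d(v,v')$ for all nodes. Two-way streets give $\beta=1$. For a set $S$ of nodes, $d(S,v)=\min_{v'\in S}d(v',v)$.

### B. Requests

At the start of each step, an independent Poisson number of requests with mean $\lambda$ arrives. Their pickup and drop-off pairs $(\rho,\delta)$ are i.i.d. with a known joint law and marginals $p_\rho,p_\delta$. Both nodes are revealed on arrival, and they need not be independent.

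### C. State and control space

The $m$ taxis start free at arbitrary nodes. In one step, a free taxi can stay, cross an edge, or pick up a request at its node. A taxi that picks up at step $t$ is free again at $\delta$ at time $t+1+d(\rho,\delta)$. We write $\ell=1+E[d(\rho,\delta)]$. A policy may be randomized and may use the entire past.

### D. Stability and cost of a policy

Let $Q_t$ count the requests that arrived before step $t$ and were not picked up before step $t$. A policy $\pi$ is *stable* if $\sup_tE[Q_t]<\infty$. Its average wait and the optimal wait are

$$
w(\pi)=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t\le T}E[Q_t],\qquad w^*(m)=\inf_\pi w(\pi).
$$

Let $\mathcal W$ be the minimum of $E[d(\delta',\rho')]$ over couplings of $\delta'\sim p_\delta$ and $\rho'\sim p_\rho$. The threshold of [2], [3] takes the form $m^*=\lambda(\ell+\mathcal W)$.

### E. The large-map regime

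Put $\Lambda=\lambda D$. Our asymptotic results concern sequences of instances with $m\to\infty$ that satisfy the following conditions for a constant $A$.

- **(A1)** $\Lambda=\Theta(m)$, $m=o(D^2)$, and $\beta$ is bounded.
- **(A2)** For every $k\le m$, some set $S$ of at most $k$ nodes has $d(S,v)\le AD/\sqrt k$ for all $v$.
- **(A3)** $\Pr(d(v,\rho)\le s)\le A(s/D)^2$ for all nodes $v$ and all $s\ge1$.

By (A3), with probability at least $1/2$ a new request has no taxi within distance $D/\sqrt{2Am}$. Hence

$$
w^*(m)=\Omega(D/\sqrt m). \tag{1}
$$

## III. A two-phase planner based on timetables

### A. Sectors and timetables

Partition $V$ into sectors $S_1,\dots,S_K$ with *hubs* $h_k\in S_k$. Let $r\ge1$ be an integer with $d(h_k,v),d(v,h_k)\le r$ for all $v\in S_k$. Fix an integer $P$ with $r\le P\le D$. For $x\in\mathbb R^K$, write $|x|=\sum_k|x_k|$. The mean net number of taxis that passengers bring to sector $k$ in one step is

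$$
u_k=\lambda\big(p_\delta(S_k)-p_\rho(S_k)\big).
$$

A *run* is a walk $\gamma(0),\dots,\gamma(P)$ in $G$, which may stand still. A *timetable* $\Gamma$ is a sequence of finite multisets $\Gamma_i$ of runs that repeats with some cycle length $I$. Let $s_i,e_i\in\mathbb N^K$ count the runs of $\Gamma_i$ that start and end in each sector, and set $b=\frac1I\sum_{i<I}(s_i-e_i)$. The *reserve* $z_i\in\mathbb R^K$ is the smallest nonnegative periodic solution of

$$
z_{i+1}+s_{i+1}=z_i+e_i+b. \tag{2}
$$

The quantity $|z_i|+|s_i|$ does not depend on $i$.

Any imbalance left by the runs is carried by transfers between hubs. For a vector $x$ with zero sum, define

$$
\tau(x)=\min\Big\{\sum_{k\ne l}y_{kl}\Big(1+\frac{d(h_k,h_l)}P\Big):\ y\ge0,\ \ \sum_l(y_{kl}-y_{lk})=x_k\ \text{ for all }k\Big\}.
$$

This function is subadditive, and $\tau(x)\le(1+D/P)|x|$. The *size* and *cost* of a timetable are

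$$
n(\Gamma)=|z_0|+|s_0|+\tau(Pu-b),\qquad
c(\Gamma)=\frac1{IP}\sum_{i<I}\sum_{t<P}E\big[\min\{r,d(\Gamma_i(t),\rho)\}\big],
$$

where $\Gamma_i(t)=\{\gamma(t):\gamma\in\Gamma_i\}$.

### B. The planners

Divide time into *periods* of $P'=P+(3+\beta)r$ steps and *epochs* of $B=\lceil4D/P'\rceil+1$ periods. Let $y$ be a basic optimal solution for $\tau(P'u-b)$. It has fewer than $K$ positive entries.

**Algorithm 1: high-level planner**

1. To start, place at each hub the stock specified in (4) below. Park any remaining taxis.
2. In period $i$, for each $\gamma\in\Gamma_i$, send a taxi from the hub of $\gamma(0)$ to $\gamma(0)$. From step $r$ of the period it follows $\gamma$, and then it drives to the hub of $\gamma(P)$.
3. At the beginning of each period, send taxis from $h_k$ to $h_l$ so that $\lfloor jy_{kl}\rfloor$ are sent during the first $j$ periods after the start.
4. At the beginning of epoch $e$, consider all requests that have arrived since the start. Let $\Delta_k(e)$ be the number with $\delta\in S_k$ minus the number with $\rho\in S_k$, centered by its mean. Round $\Delta(e)$ to a zero-sum integer vector $\hat\Delta(e)$, changing each entry by less than 1. Send taxis from the hubs where $\hat\Delta(e)-\hat\Delta(e-1)$ is positive to those where it is negative, in these amounts. Skip this step in the first epoch.

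**Algorithm 2: low-level planner for a request with $\rho\in S_k$**

1. If the request arrives at step $r+t$ of period $i$, with $0\le t<P$, find the run $\gamma\in\Gamma_i$ that minimizes $d(\gamma(t),\rho)$. Break ties in a fixed order.
2. If this distance is at most $r$ and no other request has taken that run's taxi, assign it. Send a replacement from $h_k$ to the hub of $\gamma(P)$.
3. In every other case, assign a taxi from $h_k$.
4. After the drop-off, the assigned taxi drives to the hub of $\delta$.

Step 4 of Algorithm 1 is a periodic station rebalancing in the spirit of [16].

Rare overloads are handled by two *standby* taxis, one for the requests of odd epochs and one for those of even epochs. The main fleet stops when a hub cannot carry out an order, or at the end of a *bad* epoch, as defined in the proof of Lemma 1. Until the end of the following epoch, new requests go to the standby taxis, which serve them in order of arrival. Meanwhile the main fleet completes its assigned requests and restocks the hubs, which takes at most $4D$ steps. It then restarts at the current index of the timetable. The very first epoch is also used in this way.

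## IV. Theoretical results

We first show that every timetable can be followed with little overhead, and then that every good policy yields a timetable. Together these give the near-optimality of two-phase planning. We then compute the optimal wait on grid-like maps and compare it with IA-RA.

### A. Sufficient fleet size for following a timetable

The replacement in Algorithm 2 makes each hub's account independent of which taxi serves which request. We can therefore stock the hubs for the mean flows and add a margin for Poisson fluctuations. The resulting bound holds on every map. Let $\mu=\max_v\Pr(d(v,\rho)\le r)$.

**Lemma 1.** *There is a constant $C=C(\beta)$ with the following property. If $\Lambda\ge\max\{2,K\}$ and*

$$
m\ge\lambda\ell+n(\Gamma)+C\Big(\lambda P+\frac{\Lambda r}P+\sqrt{K\Lambda\log\Lambda}+K\log\Lambda\Big),
$$

*then the two-phase policy $\pi_\Gamma$ is stable and*

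$$
w(\pi_\Gamma)\le c(\Gamma)+C\Big(\frac{r^2}P+\lambda P\mu r+\frac D{\Lambda^2}\Big).
$$

*Proof.* **Hub accounts.** A replacement leaves at step $r+t$. Going through $\rho$, $\gamma(t)$ and $\gamma(P)$ shows that it needs at most $r+\beta r+(P-t)+r$ steps, so it arrives by the end of the period. Thus every run removes one taxi from its first hub and delivers one to its last hub within the period.

Every request removes one taxi from its own hub. If it arrives in period $j$, it delivers one taxi to the hub of $\delta$ by the start of period $j+L$, where

$$
L=1+\big\lceil(2r+1+d(\rho,\delta))/P'\big\rceil\le B.
$$

A transfer has the corresponding lag $L_{kl}=\lceil d(h_k,h_l)/P'\rceil\le B$. We credit each taxi to its hub only when it is due.

Number the periods from the latest start. Let $X_i\in\mathbb R^K$ be the initial stock, plus the credits due by the start of period $i$, minus the removals in periods $0,\dots,i$. All orders can be carried out as long as $X_i\ge0$.

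**Mean flows.** For now, replace request counts by their means, leave the transfers unrounded, and omit step 4 of Algorithm 1. By (2), the runs contribute

$$
\sum_{j<i}e_j-\sum_{j\le i}s_j=z_i-z_0-s_0-ib
$$

to $X_i$. By the choice of $y$, the requests and transfers of periods $0,\dots,i$ eventually contribute $(i+1)b$. Their credits to hub $k$ that are not yet due amount to at most

$$
\omega_k=\lambda P'E\big[L\,\mathbf 1_{\{\delta\in S_k\}}\big]+\sum_ly_{lk}L_{lk}.
$$

Hence the initial stock $\bar x=z_0+s_0+\omega-b$ gives $X_i\ge z_i\ge0$. It is nonnegative because $\omega\ge b$. Since $b$ has zero sum,

$$
\begin{aligned}
|\bar x|&\le|z_0|+|s_0|+\lambda(\ell+2P'+2r)+\tau(P'u-b)\\
&\le\lambda\ell+n(\Gamma)+O(\lambda P+\Lambda r/P).
\end{aligned}\tag{3}
$$

The second inequality uses the subadditivity of $\tau$ and $|u|\le2\lambda$.

**Fluctuations.** For a constant $C_1$, put

$$
\theta_k=C_1\Big(\sqrt{\Lambda(p_\rho(S_k)+p_\delta(S_k))\log\Lambda}+\log\Lambda\Big).
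$$

For each $k$ and $j$, consider two counts of the requests of one epoch: those with $\rho\in S_k$ that arrive in its first $j$ periods, and those with $\delta\in S_k$ that are due within $j$ periods of its beginning. The epoch is *bad* if some such count differs from its mean by more than $\theta_k$.

As a function of $j$, each count has independent Poisson increments. If its final mean is $\nu$, Bernstein's maximal inequality bounds the probability of a deviation above $\sqrt{2\nu x}+x$ by $2e^{-x}$. An epoch lasts $O(D)$ steps and $K\le\Lambda$. So a large enough $C_1$ makes the probability of a bad epoch smaller than any prescribed power of $1/\Lambda$.

Suppose no epoch since the start is bad, including the current epoch $e$. Then $X_{i,k}$ falls below its mean-flow value by at most the sum of four terms:

- $1$ for the requests of epochs up to $e-2$ together with the corrections issued up to epoch $e-1$, since all of these are due and their net deviation is $\Delta_k(e-1)-\hat\Delta_k(e-1)$;
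- $4\theta_k$ for the requests of epochs $e-1$ and $e$;
- $2\theta_k+2$ for the correction issued in epoch $e$;
- $\nu_k=\#\{l:y_{lk}>0\}$ for rounding the transfers.

We therefore give hub $k$ the stock

$$
\lceil\bar x_k+6\theta_k+3+\nu_k\rceil. \tag{4}
$$

With this stock, the main fleet stops only during or at the end of a bad epoch. By (3) and Cauchy–Schwarz, the assumed fleet size covers these stocks and the standby taxis.

**Waits.** A request served by the main fleet waits exactly as long as it would with unlimited hub stocks, and never more than $r$. Consider that unlimited system. A request arriving at step $r+t$ of period $i$, with $0\le t<P$, waits at most $\min\{r,d(\Gamma_i(t),\rho)\}$ unless its nearest run has been taken. The other requests that could take this run form a Poisson set with mean size at most $\lambda P\mu$. A fraction at most $(3+\beta)r/P$ of the requests arrives at the other steps of the period. The main fleet thus contributes at most

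$$
c(\Gamma)+\lambda P\mu r+(3+\beta)r^2/P
$$

to $w(\pi_\Gamma)$. Appendix A shows that the standby taxis have bounded expected backlog and contribute at most $D/\Lambda^2$. ∎

Under (A1)–(A3), we call the parameters *standard* if

$$
K\le\frac m{\log^2m},\qquad r=\Theta\Big(\frac{D\log m}{\sqrt m}\Big),\qquad P=\lceil Dm^{-1/4}\rceil.
$$

Such sectors exist by (A2). By (A3), they satisfy $\mu=O(\log^2m/m)$, and so $K\ge1/\mu=\Omega(m/\log^2m)$. With standard parameters, the overheads in Lemma 1 are $O(m/\sqrt{\log m})$ taxis and $O(Dm^{-3/4}\log^3m)=o(D/\sqrt m)$ steps of waiting.

### B. Near-optimality of two-phase planning

For the converse, we record the empty taxis of an arbitrary policy during a time window and replay the recording. The difficulty is that its end does not match its beginning. We cannot pause to reset the fleet, because rebalancing must continue. Instead, we gradually fade out the end of the recording while fading in the beginning.

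**Lemma 2.** *Assume (A1)–(A3) and standard parameters. For any sequence of $m$-taxi policies $\pi$ with $w(\pi)\le r$, there are timetables with*

$$
n(\Gamma)\le m-\lambda\ell+o(m),\qquad c(\Gamma)\le(1+o(1))\,w(\pi).
$$

*Proof.* Write $w=w(\pi)$. Fix an integer $M\ge3$, and put $R=\lceil D/P\rceil$ and $I=M^2R$. Choose $t_0$ uniformly from $\{2D,\dots,T\}$, independently of the system. In this proof, period $i$ is the interval $[t_0+iP,t_0+(i+1)P)$.

Let $\mathcal A_t$ consist of the positions of the taxis that are free at time $t$, together with the drop-off nodes of the trips in progress that end by time $t+r$. This set is independent of the requests of step $t$, each of which waits at least $\min\{r,d(\mathcal A_t,\rho)\}$. Let $c_i$ be the average of this quantity over an independent $\rho$ and over the steps of period $i$. Let $q_i\in\mathbb N^K$ count the requests outstanding just before period $i$, by pickup sector. By the definition of $w$, we can take $T$ so large that

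$$
E[c_i]\le(1+1/M)w,\qquad E|q_i|\le2\lambda w\qquad(0\le i\le2I+1). \tag{5}
$$

**Legs.** Each request creates a *leg*, which is a moving point. If the request arrives at time $t$, its trip cannot end before $t+1+d(\rho,\delta)$. The leg is born at $\delta$ at the start of the period preceding the one that contains this time. It stands there until the trip actually ends, and then follows that taxi to its next pickup. It stands at the pickup node and dies at the end of the period containing that pickup. Each taxi also has an initial leg, which follows it to its first pickup and dies in the same way.

Since $r\le P$, every node of $\mathcal A_t$ is occupied by a living leg.

Let $\xi_i^+$ count the births at the start of period $i$ by sector. Let $\xi_i^-$ count the requests arriving in period $i$ by pickup sector. The deaths at the end of period $i$ are then counted by $\xi_i^-+q_i-q_{i+1}$. For a sequence $x=(x_i)$ of vectors with indices in $[0,2I]$, define

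$$
[x]=\sum_k\max_{j\le j'}\Big|\sum_{i=j}^{j'}x_{i,k}\Big|.
$$

Call $x$ *negligible* if $[x]/m\to0$ in probability for fixed $M$.

For each $k$, the $\xi^+_{i,k}$ are independent Poisson variables with mean $\lambda Pp_\delta(S_k)$. The same holds for the $\xi^-_{i,k}$, with mean $\lambda Pp_\rho(S_k)$. By Doob's inequality and Cauchy–Schwarz, each of the two centered sequences has $[x]$ of mean $O(\sqrt{K\lambda PI})=o(m)$. For $x_i=q_i-q_{i+1}$, we have $[x]\le\sum_i|q_i|$, whose mean is $O(I\lambda r)=o(m)$ by (5). All three sequences are therefore negligible.

The number of legs alive in period $0$ is $m+|q_0|$, plus the number of requests with $t+1+d(\rho,\delta)<t_0+2P$, minus the number with $t<t_0$. The difference of the last two counts has mean $\lambda(2P-\ell)$ and variance $O(m)$. It follows that the number of legs alive in period $i$, and the number alive in both periods $i$ and $i+1$, are each

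$$
m-\lambda\ell+o(m) \tag{6}
$$

in probability, uniformly for $0\le i<2I$.

**Closing the cycle.** Let $\chi$ rise linearly from $0$ to $1$ on $[0,MR]$, equal $1$ on $[MR,I]$, fall linearly to $0$ on $[I,I+MR]$, and vanish elsewhere. Then $\chi(i)+\chi(i+I)=1$ for $0\le i\le I$.

Give each leg an independent uniform mark $U\in(0,1)$. The leg is *shown* in period $i$ if it is alive and $U<\chi(i)$. The periods in which it is shown form an interval, and its path in each of them is a run.

A leg *fades in* if it was already alive before it was first shown. In that case, precede its runs by $R$ connecting runs that bring it from $h_1$. It *fades out* if it is still alive after it was last shown. In that case, append $R$ connecting runs that take it to $h_1$. Reduce all period indices modulo $I$. Finally, add to every period stationary runs at the nodes given by (A2) with $k=\lfloor m/M\rfloor$. This defines a random timetable $\Gamma$.

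**Size.** The vector $s_{i+1}-e_i$ consists of shown births, minus shown deaths, plus the starts minus the ends of connections at $h_1$.

Condition on $t_0$ and the trajectory of the system. Before reduction modulo $I$, the shown births and deaths have means $\chi(i+1)\xi^+_{i+1}$ and $\chi(i)(\xi_i^-+q_i-q_{i+1})$. Each leg is born once and dies at most once, so Doob's inequality shows that the deviations from these means are negligible. Multiplication by $\chi$ does not increase $[\cdot]$, because $\chi$ is an average of indicators of intervals. After reduction, the births and deaths therefore contribute $Pu$ plus a negligible sequence.

For $0\le j\le MR$, consider the number of legs that have faded in by period $j$, and the number that have faded out by period $I+j$. Each is conditionally a sum of independent indicators, and by (6) each has conditional mean

$$
\frac j{MR}(m-\lambda\ell)+o(m).
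$$

Chebyshev's inequality and monotonicity in $j$ show that both counts are within $o(m)$ of this value, uniformly in $j$, in probability. The connections shift one count earlier by $R$ periods and the other later by $R$ periods. Their net contribution at $h_1$ over any interval of the cycle is thus $O(m/M)+o(m)$.

Hence, with probability tending to one, the sequence $x_i=s_{i+1}-e_i-Pu$, $0\le i<I$, satisfies $[x]=O(m/M)$, with a constant independent of $M$. Its average is $b-Pu$, so

$$
\tau(Pu-b)\le(1+R)[x]/I\le[x].
$$

Equation (2) reads $z_{i+1}-z_i=(b-Pu)-x_i$, which gives $|z_i|\le2[x]$. Period $i=MR+R+1$ contains only its living legs and the stationary runs. Evaluating the size there and using (6), we obtain, with probability tending to one,

$$
n(\Gamma)\le m-\lambda\ell+O(m/M). \tag{7}
$$

**Cost.** For $MR\le i<I$, every living leg is shown, so period $i$ costs at most $c_i$. The other periods are a fraction $1/M$ of the cycle, and there the stationary runs bound the cost by $O(D\sqrt{M/m})$. By (5) and (1),

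$$
E[c(\Gamma)]\le(1+1/M)w+O(D/\sqrt{Mm})\le\big(1+O(M^{-1/2})\big)w.
$$

Conditioning on (7) increases this expectation by a factor of at most $1+o(1)$. Some realization therefore satisfies both bounds. Letting $M$ grow slowly with $m$ proves the lemma. ∎

**Theorem 1.** *Assume (A1)–(A3) and $m\ge m^*$. For any standard parameters, there are timetables whose two-phase policies use $(1+o(1))m$ taxis, are stable, and have average wait at most $(1+o(1))\,w^*(m)$.*

*Proof.* If $w^*(m)<r$, apply Lemma 2 to a policy with $w(\pi)\le\min\{r,(1+1/m)w^*(m)\}$. Otherwise, take the empty timetable. Its cost is $r\le w^*(m)$, and an optimal coupling for $\mathcal W$ bounds its size by

$$
\tau(Pu)\le\lambda(\mathcal W+P+2r)\le m-\lambda\ell+o(m).
$$

In both cases, Lemma 1 and (1) finish the proof. ∎

### C. The optimal wait on grid-like maps

We now determine the best timetable when distances are approximately given by a norm $\|\cdot\|$ on $\mathbb R^2$. The lower bound passes to a continuum limit of timetables. The upper bound moves near-optimal point patterns rigidly along the rebalancing flow.

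Let $\mathcal S=[0,1]^2$. A sequence of maps indexed by $N\to\infty$ is *grid-like* if the nodes lie in $N\mathcal S$, every point of $N\mathcal S$ is within a bounded distance of a node, and for every $\varepsilon>0$ there is a $C_\varepsilon$, independent of $N$, such that

$$
\big|\,d(v,v')-\|v-v'\|\,\big|\le\varepsilon\|v-v'\|+C_\varepsilon. \tag{8}
$$

The square grid with the $\ell_1$ norm is the basic example.

Fix a random pair $(X,Y)$ of points of $\mathcal S$, where $X$ has a bounded density $f$ and $Y$ has an arbitrary law $g$. Let $\rho$ and $\delta$ be the nodes nearest to $NX$ and $NY$. Let $W$ be the first Wasserstein distance between $f$ and $g$ in the given norm.

Call a measure $\sigma$ and a vector measure $J$ on $\mathcal S$ *admissible* if $\|J(Z)\|\le\sigma(Z)$ for all Borel sets $Z$, and

$$
\int\nabla\phi\cdot dJ=\int\phi f-\int\phi\,dg\qquad\text{for all smooth }\phi. \tag{9}
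$$

Write $\sigma_{\rm ac}$ for the density of the absolutely continuous part of $\sigma$. With the convention $0\cdot\infty=0$, define

$$
F(a)=\inf\Big\{\int f\,\sigma_{\rm ac}^{-1/2}:\ (\sigma,J)\text{ admissible},\ \sigma(\mathcal S)\le a\Big\}.
$$

This is a convex program, so $F$ is convex. Spreading an optimal coupling along straight segments gives an admissible pair of mass $W$. Adding a uniform density shows that $F$ is finite, and hence continuous, on $(W,\infty)$.

We use Zador's theorem [12, Theorem 6.2] in the following form. There is a constant $\kappa>0$, depending only on the norm, such that for every bounded, compactly supported $\psi\ge0$,

$$
\lim_{n\to\infty}\sqrt n\inf_{|S|\le n}\int\psi(x)\operatorname{dist}(x,S)\,dx=\kappa\Big(\int\psi^{2/3}\Big)^{3/2}. \tag{10}
$$

For the $\ell_1$ norm $\kappa=\sqrt2/3$, and for the Euclidean norm $\kappa\approx0.377$ [12, Section 8].

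**Theorem 2.** *Consider grid-like maps with the demand just described. Suppose $\lambda N\to\infty$, $\lambda=o(N)$, and*

$$
\frac m{\lambda N}\to E\|X-Y\|+a\qquad\text{for a fixed }a>W.
$$

*Then*

$$
w^*(m)=\big(\kappa F(a)+o(1)\big)\sqrt{N/\lambda}.
$$

*Stable two-phase policies with the same $m$ taxis attain this asymptotic value.*

*Proof.* Conditions (A1)–(A3) follow from the scaling, (8) and the boundedness of $f$. Also, $m-\lambda\ell=(a+o(1))\lambda N$. As sectors we use $\lfloor\sqrt m/\log m\rfloor^2$ equal squares, with standard $r$ and $P$. Thus $1\ll\sqrt{N/\lambda}\ll r\ll P\ll N$.

**Lower bound.** Pass to a subsequence that attains the lower limit of $w^*(m)\sqrt{\lambda/N}$, which we may assume to be finite. Lemma 2 gives timetables with $n(\Gamma)\le(a+o(1))\lambda N$ and $c(\Gamma)\le(1+o(1))w^*(m)$. Let $y$ be optimal for $\tau(Pu-b)$.

Build a measure $\sigma_N$ from two kinds of mass:

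- Each run $\gamma$ in one cycle puts mass $1/(I\lambda N)$ at $\gamma(0)/N$, with velocity $(\gamma(P)-\gamma(0))/P$.
- Each pair $k\ne l$ spreads mass $y_{kl}\|h_l-h_k\|/(P\lambda N)$ uniformly on the segment from $h_k/N$ to $h_l/N$, with unit velocity along it.

Let $J_N$ be the sum of these masses times their velocities. By (8), $\sigma_N(\mathcal S)\le a+o(1)$ and $\|J_N\|\le(1+o(1))\sigma_N$.

For smooth $\phi$, write $\phi_k=\phi(h_k/N)$. Apply Taylor's formula to each run and move its endpoints to their hubs. This gives

$$
\begin{aligned}
\int\nabla\phi\cdot dJ_N
&=\frac1{\lambda P}\Big(-\sum_kb_k\phi_k+\sum_{k\ne l}y_{kl}(\phi_l-\phi_k)\Big)+O\Big(\frac PN+\frac rP\Big)\\
&=-\frac1\lambda\sum_ku_k\phi_k+o(1),
\end{aligned}
$$

where the second equality is the constraint on $y$. The last expression converges to the right side of (9). Along a further subsequence, $(\sigma_N,J_N)$ therefore converges weakly to an admissible pair $(\sigma,J)$ with $\sigma(\mathcal S)\le a$.

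We now localize (10), as is usual for static location problems [13]. Cut $\mathcal S$ into equal closed squares $Z$ of a fixed side. At a given step of the timetable, let $S$ consist of the hubs and the positions of the runs. By (8),

$$
\min\{r,d(\Gamma_i(t),\rho)\}\ge d(S,\rho)\ge(1-\varepsilon)N\operatorname{dist}(X,S/N)-O_\varepsilon(1).
$$

For $X\in Z$, the nearest point of $S/N$ lies within $O(r/N)$ of $Z$. The number of points in this neighborhood tends to infinity uniformly in time, because of the hubs. Its time average is at most $(\sigma(Z)+o(1))\lambda N$, because $Z$ is closed, runs have length $o(N)$, and $K=o(\lambda N)$. Apply (10) to $f\mathbf 1_Z$, and then Jensen's inequality to the time average. We obtain

$$
\liminf c(\Gamma)\sqrt{\lambda/N}\ge\kappa\sum_Z\Big(\int_Zf^{2/3}\Big)^{3/2}\sigma(Z)^{-1/2}.
$$

As the side of the squares tends to zero, Lebesgue's differentiation theorem and Fatou's lemma show that the right side has lower limit at least $\kappa\int f\sigma_{\rm ac}^{-1/2}\ge\kappa F(a)$.

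**Upper bound.** Fix $a'\in(W,a)$ and $0<\varepsilon<(a-a')/3$. Appendix B provides a fixed grid of squares $Z$ and functions $\sigma>0$ and $J$ that are constant on each square. They satisfy $\|J\|<\sigma$, $J=0$ on the squares touching the boundary, and

$$
\int\sigma\le a'+\varepsilon,\qquad
\int f\sigma^{-1/2}\le F(a')+\varepsilon,\qquad
\Big|\int\nabla\phi\cdot J-\int\phi f+\int\phi\,dg\Big|\le\varepsilon \tag{11}
$$

for every smooth 1-Lipschitz $\phi$. Constants below may depend on these functions.

By (10), for some $n_0$ there is a $\mathbb Z^2$-periodic pattern with $n_0$ points per unit cell whose mean distance from a uniform point is at most $(\kappa+\varepsilon)/\sqrt{n_0}$. For each $Z$, rescale this pattern to density $\lambda N\sigma_Z$ and keep the points in $Z$. Its spatial period is $\Theta(m^{-1/2})$.

Put $v_Z=J_Z/\sigma_Z$. For each retained point $x$, take a run that stays within $O(1)$ of $Nx+tv_Z$ for $0\le t\le P$. Such a run exists for large $N$. Indeed, this segment stays in $N\mathcal S$, and $\|v_Z\|<1$. By (8), for a large constant $T_0$, the nodes nearest to its positions at consecutive multiples of $T_0$ are at graph distance at most $T_0$. These runs form a timetable with $I=1$, so $z=0$ and $b=s-e$.

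Call a point *exceptional* if it is within $O(P/N)$ of the boundary of some square $Z$. The exceptional set has area $O(m^{-1/4})$, so it contributes $O(rm^{-1/4})=o(\sqrt{N/\lambda})$ to the cost. Elsewhere in $Z$, the runs form a translate of the rescaled pattern at every step, up to $O(1)$ errors on the map. The period of this pattern tends to zero. Approximating $f$ in $L^1$ by a continuous function and averaging over its cells gives

$$
c(\Gamma)\le(\kappa+\varepsilon+o(1))\big(F(a')+\varepsilon\big)\sqrt{N/\lambda}. \tag{12}
$$

The number of runs is at most $(a'+\varepsilon+o(1))\lambda N$. It remains to bound $\tau(\zeta)$ for $\zeta=Pu-s+e$. A sector is wider than the period of the pattern by a factor of order $\log m$. Hence $s_k=(1+o(1))e_k$ uniformly over the sectors that avoid the exceptional set. The other sectors contain $o(m)$ endpoints, so $|\zeta|=o(m)$. Since $d\le2\|\cdot\|+O(1)$, Kantorovich duality gives

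$$
\tau(\zeta)\le o(m)+\frac{2N}P\sup_\phi\sum_k\zeta_k\phi_k,
$$

where the supremum is over smooth 1-Lipschitz functions. Uniformly over these functions,

$$
\begin{aligned}
\sum_k(e_k-s_k)\phi_k
&=\lambda N\sum_Z\sigma_Z\int_Z\big(\phi(x+Pv_Z/N)-\phi(x)\big)\,dx+O\big(mr/N+\sqrt m\big)\\
&=\lambda P\Big(\int\nabla\phi\cdot J+o(1)\Big).
\end{aligned}
$$

The first equality replaces hubs by pattern points and sums by integrals. For the second, write the difference as an integral of $\nabla\phi\cdot v_Z$ along the shift. The shifted square differs from $Z$ in area $O(P/N)$, and $mr/N+\sqrt m=o(\lambda P)$.

Combining this with (11) gives $\sum_k\zeta_k\phi_k\le(\varepsilon+o(1))\lambda P$. Therefore

$$
n(\Gamma)\le(a'+3\varepsilon+o(1))\lambda N.
$$

Since $a'+3\varepsilon<a$, Lemma 1 applies with the given $m$ for large $N$. The resulting policy is stable, and its wait obeys the bound in (12). Let $\varepsilon\to0$ and $a'\to a$ slowly with $N$, and use the continuity of $F$. ∎

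For balanced demand, $J=0$ is allowed, and Hölder's inequality gives $F(a)=(\int f^{2/3})^{3/2}/\sqrt a$. For a given flux density $J$, pointwise minimization shows that the best density of empty taxis is

$$
\sigma=\max\{\|J\|,\ \vartheta f^{2/3}\}, \tag{13}
$$

with $\vartheta$ chosen so that $\int\sigma=a$. Spare taxis should thus go only where the rebalancing flow is too thin to cover the demand.

### D. Comparison with instantaneous assignment

IA-RA matches free taxis to outstanding requests at every step and moves each matched taxi toward its request. If unmatched taxis stand still, then all rebalancing takes place while some passenger waits.

**Proposition 1.** *On any map and for any fleet size, IA-RA with stationary unmatched taxis has average wait at least $\mathcal W$. In the setting of Theorem 2 with $W>0$, its wait exceeds the optimum by a factor $\Omega(\sqrt m)$.*

*Proof.* Kantorovich duality gives a function $\phi$ on $V$ with $\phi(v)-\phi(v')\le d(v,v')$ and $E[\phi(\delta)-\phi(\rho)]=\mathcal W$. Sum $\phi$ over the taxis, counting each busy taxi at its drop-off node. This sum stays in an interval of length $mD$. A pickup changes it by $\phi(\delta)-\phi(\rho)$, and an empty move lowers it by at most 1. At most $Q_{t+1}$ free taxis move in step $t$. Hence

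$$
\sum_{t\le T}E[Q_t]\ge\lambda T\mathcal W-D\,E[Q_T]-mD.
$$

If the average wait is finite, then $E[Q_T]$ is bounded along a subsequence, and the first claim follows. The second follows from Theorem 2 and $\mathcal W=(W+o(1))N$. ∎

In particular, the 2-competitiveness that motivates this base policy in [1] does not extend to the wait-time objective.

## V. A worked example

We evaluate Theorem 2 in closed form. The values below are limits computed from the theorem, not simulation results.

Take the square grid, uniform pickups, and independent drop-offs with density $2(1-x_1)$. Then $E\|X-Y\|_1=2/3$ and $W=1/6$, so $m^*\sim\frac56\lambda N$.

Applying (9) to functions of $x_1$ shows that the $x_1$-marginal of any admissible $\sigma$ dominates $x_1(1-x_1)\,dx_1$. By Jensen's inequality in $x_2$, it is optimal to take $J=(x_1(1-x_1),0)$, with $\sigma$ given by (13). Writing $\vartheta=x_0(1-x_0)$ for $0<x_0\le1/2$, we find

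$$
a=\frac16+x_0^2-\frac43x_0^3,\qquad
F(a)=2\sqrt{\frac{x_0}{1-x_0}}+\pi-4\arcsin\sqrt{x_0}.
$$

For $a\ge1/4$ we have $F(a)=a^{-1/2}$, exactly as if demand were balanced.

The table compares the optimal wait with the square root estimate $\kappa/\sqrt{a-W}$, which counts only the $m-m^*$ spare taxis as available. Both are in units of $\sqrt{N/\lambda}$.

| Fleet above $m^*$ | Optimal wait | Estimate from spare taxis |
|---|---|---|
| 10% | 0.94 | 1.63 |
| 5% | 1.04 | 2.31 |
| 1.04% | 1.19 | 5.06 |
| tending to 0 | $\sqrt2\pi/3\approx1.48$ | $\infty$ |

The last row takes the large-fleet limit first. In that order of limits, the wait in this example has no heavy-traffic blow-up, because the taxis that must rebalance already cover the map.

## VI. Conclusion

For stationary Poisson demand with a bounded pickup density, we determined the asymptotically optimal wait of a large fleet on grid-like maps at every fixed load below capacity. On the wider class of maps satisfying (A1)–(A3), two-phase planning with polylogarithmic sectors matches the optimum after adding $o(m)$ taxis.

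On that wider class we prove that a good timetable exists, but we give no efficient method for finding it. Our low-level planner also differs from the truncated rollout of [1]. Whether that algorithm attains the constant in Theorem 2 remains open.

## VII. Appendix

### A. The standby taxis

Consider the taxi for even epochs. The odd case is identical. For $j\ge1$, let $Y_j$ be the number of requests in epoch $2j$ if epoch $2j$ or $2j-1$ is bad, and let $Y_j=0$ otherwise. These variables are i.i.d., and they bound the numbers of requests given to this taxi.

The number of requests in an epoch has fourth moment $O(\Lambda^4)$. By Cauchy–Schwarz, a large enough $C_1$ therefore ensures

$$
E[Y_j]\le E[Y_j^2]\le\frac1{4\Lambda}.
$$

An epoch lasts at least $4D$ steps, so the taxi picks up a request in every odd epoch that begins with a backlog. Its backlog during epochs $2j$ and $2j+1$ is thus at most $H_j$, where

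$$
H_j=(H_{j-1}-1)^++Y_j
$$

and $H_0$ counts the requests of the initial epoch. Squaring this recursion gives

$$
E[H_j^2]\le E[H_{j-1}^2]-\tfrac12E[H_{j-1}]+E[Y_1^2].
$$

So the long-run average of $E[H_j]$ is at most $1/(2\Lambda)$. The same recursion started from zero is stochastically increasing in $j$, and hence has mean at most $1/(2\Lambda)$ at every step. Since $H_j$ exceeds it by at most $H_0$, we get $\sup_jE[H_j]<\infty$. The two standby taxis together add at most $1/(\lambda\Lambda)=D/\Lambda^2$ to the average wait.

### B. Piecewise constant approximation

We construct the functions used in (11). Take an admissible pair $(\sigma,J)$ with mass at most $a'$ and objective below $F(a')+\varepsilon/2$. Let $\Xi$ be a random point with a smooth density that is compactly supported in the interior of $\mathcal S$.

For $0<t<1$, let $\sigma^t$ and $J^t$ be the images of $\sigma$ and $J$ under the map $x\mapsto(1-t)x+t\Xi$, averaged over $\Xi$. They have smooth densities with compact support in the interior of $\mathcal S$, and $\|J^t\|\le\sigma^t$.

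Apply (9) to the function $x\mapsto E[\phi((1-t)x+t\Xi)]$. Uniformly over smooth 1-Lipschitz $\phi$, this gives

$$
(1-t)\int\nabla\phi\cdot J^t=\int\phi f-\int\phi\,dg+O(t).
$$

The image of $\sigma_{\rm ac}$ is at most $\sigma^t$, and it converges to $\sigma_{\rm ac}$ in $L^1$ as $t\to0$. Since $f$ is bounded and $s\mapsto(s+\varepsilon)^{-1/2}$ is decreasing and Lipschitz on $[0,\infty)$,

$$
\limsup_{t\to0}\int f(\sigma^t+\varepsilon)^{-1/2}\le\int f\sigma_{\rm ac}^{-1/2}.
$$

Fix a small $t$, and average the pair $(\sigma^t+\varepsilon,(1-t)J^t)$ over each square of a fine grid. Averaging preserves the mass and the strict inequality $\|J\|<\sigma$. By uniform continuity, a fine enough grid satisfies (11), and the flux vanishes on the squares that touch the boundary.
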